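# Noise memorization in bilevel learning of nonlocal image denoising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a spatially dependent fidelity weight, learned by bilevel optimization for a nonlocal denoising model, memorizes the noise of the training set. For pixel size $h$, noise level $\sigma_h$ and $H^1$ penalty parameter $\beta_h$, we prove that the gap between test and training loss vanishes as $h\to0$ if and only if $\beta_h/(\sigma_hh)^2\to\infty$. Below this threshold we identify the limit of the bilevel problem through a stochastic cell problem. For strong noise the limit is explicit: all stationary points of bounded loss produce the same linear filtering of the ground truth, even if the inputs are pure noise. For white noise, dimension two is critical. No fixed penalty prevents memorization there, and the filter coefficient grows like $4\pi t/\log t$ in the rescaled penalty $t$.

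## 1. Introduction

Nonlocal denoising methods restore a pixel from other pixels with similar surrounding patches [2]. Their variational form [14] balances a nonlocal energy against a fidelity term, and the result depends strongly on the weight in this balance. Bilevel optimization selects such parameters from pairs of clean and noisy images [10, 16]. D'Elia, De los Reyes and Miniguano-Trujillo [12] brought this approach to nonlocal models. They learn a spatially dependent fidelity weight $\lambda$ under box constraints and an $H^1$ penalty. In their experiments this weight generally outperforms a scalar one on the training pair, and they remark that it picks up noise as well as edges.

The risk of overfitting with pixelwise parameters is well known. For total variation models one works with $H^1$ weights [3] or with weights that are constant on patches [8, 11]. Statistical guarantees for bilevel learning have been obtained for a fixed number of parameters and a growing training set [4, 5]. For nonlocal models, later work provides fast solvers [17] and $\Gamma$-limits at the boundary of the parameter range for fixed data [9]. The latter paper leaves applications to spatially dependent parameters open.

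In this paper we ask how large the penalty of [12] must be to keep the noise out of the weight, and what is learned when it is smaller. The underlying mechanism is simple. At each pixel the reconstruction lies between a nonlocal mean and the noisy value, and $\lambda$ decides where. A weight that opens only where the noise has a favorable sign turns centered noise into a source term, with which it can draw the ground truth.

We show that this mechanism is governed by the ratio $\beta_h/(\sigma_hh)^2$. The learned weight performs equally well on fresh noise exactly when this ratio diverges (Theorem 4.4). When the ratio has a finite limit, the bilevel problem converges to a deterministic one (Theorem 3.4), whose value can be arbitrarily small even if the inputs carry no information about the clean images (Corollary 3.5). If moreover $\sigma_h\to\infty$, the training reconstructions converge weakly to
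$$\big(I+(I-P)^*\kappa\,(I-P)\big)^{-1}u_T,$$
where $u_T$ is the ground truth and $P$ is the nonlocal mean (Theorem 5.2). For white noise, a fixed penalty and $m$ training pairs, the effect is absent in dimension one, and $\kappa=2m-1$ in dimensions three and higher. In dimension two $\kappa$ is finite for every penalty, and we find its sharp growth (Theorem 5.3).

We know of no earlier threshold or limit problem of this kind for nonlocal denoising. Several of the tools are borrowed. The cell problem follows the subadditive approach to stochastic homogenization [7], and convex bulk limits of lattice energies appear in [1]. Testing a learning method on pure noise is an idea from [19], and the white noise limit of Tikhonov regularization is studied in [15]. Our results are asymptotic: the interaction radius, the patch radius and the number of training pairs stay fixed as $h\to0$.

Section 2 introduces the discrete model and its compactness properties. Section 3 derives the limit problem. In Section 4 we state the optimality system and prove the threshold. Section 5 treats strong noise and, as a particular instance, white noise.

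## 2. Preliminaries in nonlocal denoising

Let $\Omega=(0,1)^d$, $h=1/n$ and $Z_N=\{0,\dots,N-1\}^d$. The pixels are $T_i=h(i+[0,1)^d)$, $i\in\mathbb Z^d$, and those with $i\in Z_n$ tile $\Omega$. We write $X_h$ for the pixelwise constant functions on $\Omega$ and $\Pi_h$ for the $L^2$ projection onto them. Images are extended by zero outside $\Omega$.

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and $\|\cdot\|_s$ refers to $L^s(\Omega)$. A set of $m$ images is an $\mathbb R^m$-valued function. Products, quotients and operators act componentwise, and a dot denotes the Euclidean product.

### 2.1. Training data and kernels

Fix $u_T,g\in L^\infty(\Omega;\mathbb R^m)$ with $u_T\ne0$. Let $(\xi_i)_{i\in\mathbb Z^d}$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $\xi_h=\xi_i$ on $T_i$, $i\in Z_n$. The ground truth is $u_T$ and the noisy data are
$$f_h=\Pi_hg+\sigma_h\xi_h .$$
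In denoising $g=u_T$, but we allow any $g$, including $g=0$. We consider *fixed variance*, $\sigma_h=\sigma\in(0,\infty)$, and *strong noise*, $\sigma_h\to\sigma=\infty$. We set $\tau_h=1/\sigma_h$ and $\tau=1/\sigma$.

We use the law of large numbers in the following form. An average of at least $cn^d$ independent centered variables with uniformly bounded fourth moments has fourth moment $O(n^{-2d})$. By the Borel–Cantelli lemma it tends to zero almost surely. In particular, $\|\xi_h\|_s$ stays bounded for every $s<\infty$.

Each image $k=1,\dots,m$ has a symmetric kernel $\gamma_h^k$ that is constant on the sets $T_i\times T_j$ and may depend measurably on $f_h$.

**Assumption (K).** There are constants $\varepsilon,\gamma_0>0$ and a deterministic kernel $\gamma$ such that, almost surely, $\gamma_h\to\gamma$ in $L^2(\Omega\times\mathbb R^d)$ and, for small $h$,
$$\gamma_0\,\mathbf 1\{|x-x'|_\infty\le\varepsilon/2\}\le\gamma_h^k(x,x')\le\mathbf 1\{|x-x'|_\infty\le2\varepsilon\}.$$

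The main example is the nonlocal means kernel with filtering parameter proportional to the noise level. For $w,\rho>0$ and $\mathcal P=\{t\in\mathbb Z^d:h|t|_\infty\le\rho\}$, it is given on $T_i\times T_j$ by
$$\gamma^k_h=e^{-w\,\mathsf d_{ij}}\,\mathbf 1\{h|i-j|_\infty\le\varepsilon\},\qquad \mathsf d_{ij}=\frac{1}{\sigma_h^2|\mathcal P|}\sum_{t\in\mathcal P}\big(f^k_{h,i+t}-f^k_{h,j+t}\big)^2. \tag{2.1}$$

**Lemma 2.1.** *The kernel (2.1) satisfies (K), with $\gamma_0$ independent of $\varepsilon$. If $\sigma=\infty$, the limit $\gamma^k$ depends neither on $k$ nor on $g$.*

*Proof.* We have $\mathsf d_{ij}\le4\tau_h^2\|f_h\|^2/(h^d|\mathcal P|)$, which is eventually below a deterministic constant. This gives $\gamma_0$.

For $i\neq j$, the summands with distinct indices $t,t'$ share a noise variable only if $t-t'=\pm(i-j)$. They therefore split into two families, each consisting of independent variables, and $\mathbb E|\mathsf d_{ij}-\mathbb E\mathsf d_{ij}|^4\le Ch^{2d}$. Hence $\mathsf d-\mathbb E\mathsf d\to0$ almost surely in $L^4$ of bounded sets. For $x\ne x'$, the mean $\mathbb E\mathsf d$ converges boundedly to the average over $|t|_\infty\le\rho$ of
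$$\tau^2\big(g^k(x+t)-g^k(x'+t)\big)^2+\mathbf 1_\Omega(x+t)+\mathbf 1_\Omega(x'+t).$$
Both claims follow. ∎

### 2.2. Lower-level problem

Define
$$\eta_h(x)=\int_{\mathbb R^d}\gamma_h(x,x')\,dx',\qquad K_hu(x)=\int_\Omega\gamma_h(x,x')u(x')\,dx',$$
and put $L_h=\eta_h-K_h$ and $P_h=\eta_h^{-1}K_h$. The objects $\eta,K,L,P$ are built in the same way from $\gamma$, and $A=I-P=\eta^{-1}L$.

Let $\eta_0=\gamma_0\varepsilon^d$ and $\eta_1=(4\varepsilon)^d$. For small $h$ and all $u\in L^2$,
$$\eta_0\le\eta_h^k\le\eta_1,\qquad\|K_hu\|_\infty\le\|u\|,\qquad(L_hu,u)\ge c_0\|u\|^2. \tag{2.2}$$
The last bound is the nonlocal Poincaré inequality [13] for the lower kernel in (K). The limit objects obey the same bounds. Moreover, $\eta_h\to\eta$ in every $L^s$ with $s<\infty$, and $K_h\to K$ in Hilbert–Schmidt norm. Thus $u_h\rightharpoonup u$ implies $K_hu_h\to Ku$ and $P_hu_h\to Pu$ strongly.

From now on we work with small $h$, on an event of probability one where (K) and countably many instances of the law of large numbers hold. Sequences of weights may depend on the noise unless we say otherwise. Statements about sequences also apply to subsequences.

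Fix $\Lambda>0$. For $\lambda\in\mathcal C_h=\{\lambda\in X_h:0\le\lambda\le\Lambda\}$, the *state* $u$ is the unique solution of the denoising equation of [12],
$$(L_h+\lambda)u=\lambda f_h. \tag{2.3}$$
It is pixelwise constant. We always write $a=\sigma_h\lambda\in\mathcal A_h:=\sigma_h\mathcal C_h$. Then (2.3) is equivalent to
$$u-P_hu=R_h(a,\Pi_hg-P_hu),\qquad R_h(a,y):=\frac{a\,(\xi_h+\tau_hy)}{\eta_h+\tau_ha}. \tag{2.4}$$
As $a$ increases, each component of $R_h$ keeps its sign and grows in modulus. Furthermore,
$$|R_h(a,y)-R_h(a,y')|\le|y-y'|,\qquad\frac{a|\xi_h+\tau_hy|}{\eta_1+\Lambda}\le|R_h(a,y)|\le\frac{a|\xi_h+\tau_hy|}{\eta_0}. \tag{2.5}$$

**Lemma 2.2.** *Let $y\in L^\infty$ and $a_h\in\mathcal A_h$, with $\|R_h(a_h,y)\|$ bounded. Then, for every $p\in L^2$,*
$$\lim_{M\to\infty}\limsup_{h\to0}\Big(|\{a_h>M\}|+\big|\big(p,R_h(a_h,y)-R_h(a_h\wedge M,y)\big)\big|\Big)=0 .$$
*Moreover, $R_h(a_h,y)-R_h(a_h\wedge h^{-1/8},y)\rightharpoonup0$.*

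*Proof.* For $\sigma<\infty$ the $a_h$ are uniformly bounded, so let $\sigma=\infty$. For small $h$, (2.5) gives $|R_h|\ge M^{1/2}/(\eta_1+\Lambda)$ on $\{a_h>M,\ |\xi_h|>2M^{-1/2}\}$. Therefore
$$\limsup_{h\to0}|\{a_h>M\}|\le\mathbb P(|\xi_0|\le2M^{-1/2})+C/M .$$
The remaining claims follow from $|R_h(a,y)-R_h(a\wedge M,y)|\le|R_h(a,y)|\,\mathbf 1\{a>M\}$. ∎

### 2.3. Bilevel problem

For a function on $Z_N$, let $D_N(a)=\sum(a_i-a_j)^2$, where the sum runs over unordered pairs $i\sim j$ of nearest neighbors in $Z_N$. We study the bilevel problem of [12] with the $H^1$ norm in finite difference form:
$$\min_{\lambda\in\mathcal C_h}J_h(\lambda):=\ell_h(\lambda)+\frac{\beta_h}{2}\Big(\|\lambda\|^2+h^{d-2}D_n(\lambda)\Big),\qquad\ell_h(\lambda):=\frac1{2m}\|u-\Pi_hu_T\|^2 .$$
Here $\beta_h\ge0$ and $u$ is the state of $\lambda$. Minimizers exist by compactness, and we choose them measurably. They satisfy
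$$\min J_h\le J_h(0)\le\ell_0:=\frac{\|u_T\|^2}{2m},$$
where $\ell_0$ is the loss of the zero image.

The *test loss* $\ell_h'$ and the cost $J_h'$ are defined in the same way from an independent copy $\xi'$ of the noise. The images $u_T$ and $g$ stay the same, and the kernels are recomputed.

After passing to a subsequence, we may assume that
$$b_h:=\frac{\beta_h}{(\sigma_hh)^2}\to b\in[0,\infty].$$
The penalty equals $\frac12b_hQ_h(a)$, where $Q_h(a)=h^dD_n(a)+h^2\|a\|^2$. We set
$$E_h(a,y)=\|R_h(a,y)\|^2+mb_hQ_h(a),$$
and note that $E_h(a\wedge M,y)\le E_h(a,y)$.

**Lemma 2.3.** *Suppose that the states $u_h$ of $\lambda_h\in\mathcal C_h$ converge weakly to $u$, and let $y=g-Pu$. Then $R_h(a_h,y)\rightharpoonup Au$ and*
$$2mJ_h(\lambda_h)=\|u-u_T\|^2-\|Au\|^2+E_h(a_h,y)+o(1).$$

*Proof.* By (2.4) and (2.5), $u_h=Pu+R_h(a_h,y)+o(1)$ in $L^2$. This gives the first claim, and expanding $\|u_h-\Pi_hu_T\|^2$ gives the second. ∎

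## 3. The limit with respect to the pixel size

In this section $b<\infty$. We first compute the least energy needed to produce a given weak limit of $R_h$. We then pass to the limit in the bilevel problem.

### 3.1. Cell problem

For $\eta\in[\eta_0,\eta_1]^m$ and $y,p\in\mathbb R^m$, put
$$\varphi(a,\xi)=2p\cdot R-|R|^2,\qquad R=\frac{a(\xi+\tau y)}{\eta+\tau a},$$
and define
$$H_{N,M}(\eta,y,p)=N^{-d}\,\mathbb E\max_{0\le a_i\le M\wedge\Lambda\sigma}\Big\{\sum_{i\in Z_N}\varphi(a_i,\xi_i)-mb\,D_N(a)\Big\}.$$
This function is convex in $p$, nondecreasing in $M$, and lies between $0$ and $|p|^2$.

Tile $Z_{NN'}$ by cubes of side $N$ and delete the edges between tiles. There are at most $d/N$ such edges per site, so $0\le H_{N,M}-H_{NN',M}\le dmbM^2/N$. Exchanging $N$ and $N'$ shows that $(H_{N,M})_N$ is a Cauchy sequence. Its limit $H_M$ satisfies
$$0\le H_{N,M}-H_M\le dmbM^2/N. \tag{3.1}$$
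We set
$$H=H_\infty=\sup_MH_M,\qquad V(\eta,y,q)=\sup_{p\in\mathbb R^m}\{2p\cdot q-H(\eta,y,p)\}-|q|^2 .$$
For example, if $m=1$, $b=0$ and $\sigma<\infty$, then $p^2-H$ is the mean squared distance from $p$ to the random segment with endpoints $0$ and $\Lambda(y+\sigma\xi_0)/(\eta+\Lambda)$.

**Lemma 3.1.** *We have $V\ge0$. For every $Y$ there are $c,C>0$ such that $V(\eta,y,q)\le C|q|^2$ for $|y|\le Y$ and $|q|\le c$. These constants depend on the kernel only through upper bounds for $\eta_1$ and $\eta_1/\eta_0$.*

*Proof.* The choice $p=q$ gives $V\ge0$.

Given $p$, choose signs $s^k$ with $s^kp^k=|p^k|$. Let $\chi_i$ be the indicator of the event that $s^k\xi_i^k\ge1+\tau Y$ for all $k$. Take $a_i=t\eta_1\chi_i$ with $0\le t\le\min(1,\Lambda\sigma/\eta_1)$. Then
$$p\cdot R\ge\frac{t|p|\chi_i}{1+\tau},\qquad|R|\le t\frac{\eta_1}{\eta_0}(|\xi_i|+\tau Y),\qquad N^{-d}D_N(a)\le dt^2\eta_1^2 .$$
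Hence $H\ge2c_1t|p|-C_1t^2$, with $c_1,C_1>0$ independent of $p$. For small $q$ we may take $t=|q|/c_1$, which yields the upper bound. ∎

For $y\in L^\infty$, $p\in L^2$ and $M\in\mathbb N\cup\{\infty\}$, let
$$S_h^M(y,p)=\max\big\{2(p,R_h(a,y))-E_h(a,y):a\in\mathcal A_h,\ a\le M\big\}.$$

**Lemma 3.2.** *Almost surely, for all such $y,p,M$ and all $p_h\to p$ in $L^2$,*
$$S_h^M(y,p_h)\to\int_\Omega H_M(\eta,y,p)\,dx .$$

*Proof.* Comparison with $a=0$ shows that maximizers for $S_h^M(y,p)$ satisfy $\|R_h\|\le2\|p\|$. Hence $S_h^M(y,\cdot)$ is Lipschitz on bounded sets, uniformly in $h$. The claimed limit is convex and locally bounded in $p\in L^2$, and thus continuous. We may therefore assume $p_h=p\in L^\infty$.

Let $M<\infty$. For small $h$ the constraint is $0\le a\le M\wedge\Lambda\sigma$. On this range $Q_h(a)\le(d+1)M^2$, and $\varphi$ is Lipschitz in $(\eta,y,p,\tau)$ on bounded sets with constant $C(1+|\xi|^2)$. Since $\|\xi_h\|_4$ is bounded, replacing $\eta_h,\tau_h,b_h$ by their limits and dropping $h^2\|a\|^2$ causes an error $o(1)$. For the same reason, both sides are Lipschitz with respect to the $L^2$ norm of $(\eta,y,p)$ on uniformly bounded sets. It thus suffices to treat the countably many triples that are rational step functions on dyadic cubes.

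Group the pixels into blocks of side $N$ and delete the edges between blocks. This changes the maximum by at most $dmbM^2/N$ and decouples the blocks. The maximum on each block lies between $0$ and $\|p\|_\infty^2$ times its volume. Blocks that are incomplete or meet two dyadic cubes have total volume $O(h)$. Within one dyadic cube, the maxima on the other blocks are independent and identically distributed. The decoupled maximum therefore tends to $\int H_{N,M}$. We conclude by (3.1), letting $N\to\infty$.

Finally, $S_h^\infty\ge S_h^M$. Truncating a maximizer and applying Lemma 2.2 gives $\lim_{M\to\infty}\limsup_h(S_h^\infty-S_h^M)=0$. The case $M=\infty$ follows by monotone convergence. ∎

The conjugate of a finite convex integral functional on $L^2$ is the integral of the pointwise conjugate [18]. In our notation,
$$\mathcal W(y,r):=\|r\|^2+\int_\Omega V(\eta,y,r)\,dx=\sup_{p\in L^2}\Big\{2(p,r)-\int_\Omega H(\eta,y,p)\,dx\Big\}. \tag{3.2}$$

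**Proposition 3.3.** *Almost surely, the following holds for all $y\in L^\infty$ and $r\in L^2$.*

*(i) If $a_h\in\mathcal A_h$ and $R_h(a_h,y)\rightharpoonup r$, then $\liminf E_h(a_h,y)\ge\mathcal W(y,r)$.*

*(ii) If $\mathcal W(y,r)<\infty$, every sequence $h\to0$ has a subsequence along which there are $a_h\in\mathcal A_h$ with $R_h(a_h,y)\rightharpoonup r$ and $E_h(a_h,y)\to\mathcal W(y,r)$.*

*Proof.* Part (i) follows from $E_h\ge2(p,R_h)-S_h^\infty(y,p)$, Lemma 3.2 and (3.2).

For (ii), let
$$\Phi_h(r)=\inf\{E_h(a,y):a\in\mathcal A_h,\ R_h(a,y)=r\}\ge\|r\|^2 .$$
Because of this lower bound, a subsequence $\Gamma$-converges in the weak topology of $L^2$ to a weakly lower semicontinuous functional $\Phi$. The convergence is characterized by sequences, and minima converge after a continuous linear term is added [6, Theorem 7.8, Proposition 8.10, Corollary 8.12]. By Lemma 3.2,
$$\sup_r\{2(p,r)-\Phi(r)\}=\int_\Omega H(\eta,y,p)\,dx .$$
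Hence $\Phi=\mathcal W(y,\cdot)$, and (ii) follows, once we show that $\Phi$ is convex.

Let $\Phi(r^1)$ and $\Phi(r^2)$ be finite, and let $a_h^1,a_h^2$ be the weights of recovery sequences. By Lemma 2.2 we may assume $a_h^1,a_h^2\le h^{-1/8}$. Cut $\Omega$ into $2j$ equal slabs, and let $U$ be the union of every second slab. Form one weight that equals $a_h^1$ on the pixels centered in $U$ and $a_h^2$ elsewhere. Form another with the roles exchanged.

Only $O(jh^{1-d})$ edges cross the interfaces. The two new energies therefore add up to at most $E_h(a_h^1,y)+E_h(a_h^2,y)+O(jh^{3/4})$. It follows that
$$\Phi(\mathbf 1_Ur^1+\mathbf 1_{U^c}r^2)+\Phi(\mathbf 1_{U^c}r^1+\mathbf 1_Ur^2)\le\Phi(r^1)+\Phi(r^2).$$
As $j\to\infty$, both arguments converge weakly to $(r^1+r^2)/2$. Lower semicontinuity gives midpoint convexity, and hence convexity. ∎

### 3.2. Limit of the bilevel problem

Define the deterministic functional
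$$F(u)=\frac1{2m}\|u-u_T\|^2+\frac1{2m}\int_\Omega V(\eta,\,g-Pu,\,u-Pu)\,dx .$$

**Theorem 3.4.** *Let $b<\infty$. Then $F$ attains its minimum on $L^2$, and $\min F<\ell_0$. Almost surely, $\min J_h\to\min F$, the optimal states are bounded, and each of their weak cluster points minimizes $F$.*

*Proof.* If states $u_h$ converge weakly to $u$, Lemma 2.3 and Proposition 3.3(i) give $\liminf J_h(\lambda_h)\ge F(u)$.

Conversely, let $F(u)<\infty$ and $y=g-Pu$. Take $a_h$ from Proposition 3.3(ii) with $r=Au$. The functions $\tilde u_h=Pu+R_h(a_h,y)$ converge weakly to $u$, and
$$(L_h+\lambda_h)\tilde u_h-\lambda_hf_h=\eta_hPu-K_h\tilde u_h+\lambda_h(g-\Pi_hg)\to0\quad\text{in }L^2 .$$
By (2.2), the states satisfy $u_h-\tilde u_h\to0$. Lemma 2.3 then gives $J_h(\lambda_h)\to F(u)$. Hence $\limsup\min J_h\le\inf F$. The optimal states are bounded because $\min J_h\le\ell_0$. The two inequalities now prove attainment and convergence.

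Since $Au_T$ and $Pu_T$ are bounded, Lemma 3.1 gives $F(tu_T)\le(1-t)^2\ell_0+Ct^2<\ell_0$ for small $t>0$. ∎

The training loss can thus be small for reasons unrelated to denoising.

**Corollary 3.5.** *Consider the kernel (2.1) with $b<\infty$. For every $g$, including $g=0$,*
$$\lim_{\varepsilon\to0}\ \lim_{h\to0}\ \min J_h=0 ,$$
*where the inner limit is almost sure.*

*Proof.* Let $\phi\in C_c(\Omega;\mathbb R^m)$. As $\varepsilon\to0$, we have $A\phi\to0$ uniformly, while $g-P\phi$, $\eta_1$ and $\eta_1/\eta_0=4^d/\gamma_0$ stay bounded. By Lemma 3.1, $F(\phi)\to\|\phi-u_T\|^2/(2m)$. This can be made arbitrarily small by the choice of $\phi$. ∎

## 4. Generalization with respect to the noise

We now allow $b\in[0,\infty]$ and compare the training loss with the test loss.

### 4.1. Optimality system

A weight $\lambda\in\mathcal C_h$ is *stationary* if the derivative of $J_h$ at $\lambda$ is nonnegative in every feasible direction. This is the discrete form of the optimality system of [12]. We write it in the variable $a$.

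**Lemma 4.1.** *Let $u$ be the state of $\lambda$, and let the adjoint state $\psi$ solve $(L_h+\lambda)\psi=\Pi_hu_T-u$. Put*
$$z=\xi_h+\tau_h(\Pi_hg-P_hu),\qquad r=u-P_hu=\frac{az}{\eta_h+\lambda},$$
$$\vartheta=\frac{\eta_h}{\eta_h+\lambda},\qquad p=\Pi_hu_T-P_hu+K_h\psi .$$
*Then $\lambda$ is stationary if and only if*
$$\Big(r-p,\ \frac{\vartheta z}{\eta_h+\lambda}(\tilde a-a)\Big)+mb_hQ_h(a,\tilde a-a)\ge0\qquad\forall\,\tilde a\in\mathcal A_h, \tag{4.1}$$
*where $Q_h(\cdot,\cdot)$ is the bilinear form of $Q_h$. Moreover, $\|\psi\|+\|p\|_\infty\le C(1+\|u\|)$.*

*Proof.* Differentiating (2.3) in a direction $\dot a=\sigma_h\dot\lambda$ gives
$$(L_h+\lambda)\dot u=\dot\lambda(f_h-u)=\vartheta z\dot a .$$
The derivative of $m\ell_h$ is therefore $-(\psi,\vartheta z\dot a)$. The adjoint equation reads $(\eta_h+\lambda)\psi=p-r$, which gives (4.1). The bounds follow from (2.2). ∎

### 4.2. Weights that do not follow the noise

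Below the threshold, a weight chosen without seeing the noise loses a fixed amount.

**Lemma 4.2.** *Let $b<\infty$. There is $\delta>0$ such that every deterministic sequence $\lambda_h\in\mathcal C_h$ satisfies $\liminf J_h(\lambda_h)\ge\min F+\delta$ almost surely.*

*Proof.* We improve the weight by setting it to zero where the noise is large and has an unfavorable sign. Put
$$\bar a=a_h\wedge h^{-1/8},\qquad Y=\|g\|_\infty+\frac{2\|u_T\|}{\eta_0},\qquad t_*=1+\tau Y+(\eta_1+\Lambda)\sqrt{2dmb+2}.$$
Let $p$ range over a countable dense subset of $L^2$. Choose signs $s_i^k$ with $s_i^k(\Pi_hp)_i^k\le0$, and let $\chi_i$ be the indicator of the event that $s_i^k\xi_i^k\ge t_*$ for all $k$. The $\chi_i$ are independent, and their common mean $\alpha>0$ does not depend on $p$. The variable
$$\Xi_h=h^d\sum_{i\in Z_n}\chi_i\Big((2dmb+2)\bar a_i^2-mb_h\sum_{j\sim i}\bar a_j^2\Big)$$
has mean at least $\alpha\|\bar a\|^2$ for small $h$. Its $h^{-d}$ independent summands are $O(h^{d-1/4})$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\Xi_h-\mathbb E\Xi_h\to0$ almost surely, for all these $p$.

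Fix such an outcome and a subsequence along which $J_h(\lambda_h)$ tends to its lower limit $J_*$. Since $\ell_0>\min F$, we may assume $J_*\le\ell_0$. We may then also assume $u_h\rightharpoonup u$ with $\|u\|\le2\|u_T\|$, so that $y=g-Pu$ satisfies $\|y\|_\infty\le Y$.

On pixels with $\chi_i=1$, the choice of $t_*$ and (2.5) give
$$\Pi_hp\cdot R_h(\bar a,y)\le0,\qquad|R_h(\bar a,y)|^2\ge(2dmb+2)\bar a_i^2 .$$
The competitor $\tilde a=(1-\chi)\bar a$ satisfies $(\tilde a_i-\tilde a_j)^2\le(\bar a_i-\bar a_j)^2+\chi_i\bar a_j^2+\chi_j\bar a_i^2$. Hence
$$S_h^\infty(y,\Pi_hp)\ge2\big(\Pi_hp,R_h(\bar a,y)\big)-E_h(\bar a,y)+\Xi_h. \tag{4.2}$$
By Lemmas 2.2 and 2.3, $R_h(\bar a,y)\rightharpoonup Au$. Together with (2.5), this gives
$$\|Au\|_1\le\eta_0^{-1}(\sqrt m+\tau Y)\liminf\|\bar a\| .$$
We pass to the limit in (4.2), using $E_h(\bar a,y)\le E_h(a_h,y)$, and take the supremum over $p$. By (3.2) and Lemma 2.3,
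$$J_*\ge F(u)+c\|Au\|_1^2,$$
where $c>0$ depends only on the fixed data of the problem.

On the other hand, $(u,u_T)=(Au,\eta L^{-1}u_T)$, and $\eta L^{-1}u_T=u_T+KL^{-1}u_T$ is bounded. Thus $F(u)\ge\ell_0-C\|Au\|_1$. We conclude that
$$J_*\ge\inf_{t\ge0}\max\{\min F+ct^2,\ \ell_0-Ct\}>\min F .$$
The middle term does not depend on the sequence $\lambda_h$. ∎

The next lemma describes the states when the weight is uncorrelated with the noise.

**Lemma 4.3.** *Let $\lambda_h\in\mathcal C_h$ have states $u_h$.*

*(i) Let $\sigma<\infty$, $\theta_h=\lambda_h/(\eta+\lambda_h)$ and $\bar u_h=(L+\lambda_h)^{-1}(\lambda_hg)$. If $\theta_h\xi_h\rightharpoonup0$, then $u_h=\bar u_h+\sigma\theta_h\xi_h+o(1)$ in $L^2$.*

*(ii) Let $\sigma=\infty$. If $(a_h\wedge M)\xi_h\rightharpoonup0$ for all $M\in\mathbb N$, then $u_h$ has no weak cluster point other than $0$.*

*Proof.* (i) By (2.2), the functions
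$$\bar u_h=\frac{\lambda_hg+K\bar u_h}{\eta+\lambda_h} \tag{4.3}$$
are bounded in $L^\infty$. So $\tilde u_h=\bar u_h+\sigma\theta_h\xi_h$ is bounded in $L^4$, and
$$(L_h+\lambda_h)\tilde u_h-\lambda_hf_h=(L_h-L)\tilde u_h+\lambda_h(g-\Pi_hg)-\sigma K(\theta_h\xi_h)\to0 .$$
Coercivity gives the claim.

(ii) For bounded $y$ we have $R_h(a_h\wedge M,y)=(a_h\wedge M)\xi_h/\eta+o(1)\rightharpoonup0$. By Lemmas 2.2 and 2.3, a cluster point $u$ satisfies $Au=0$. Hence $u=0$. ∎

### 4.3. The threshold

**Theorem 4.4.** *Let $\lambda_h$ minimize $J_h$, with fixed variance or strong noise.*

*(i) If $b<\infty$, then almost surely $\liminf\big(\ell_h'(\lambda_h)-\ell_h(\lambda_h)\big)\ge\delta>0$.*

*(ii) If $b=\infty$, then $\ell_h'(\lambda_h)-\ell_h(\lambda_h)\to0$ in probability. If also $\sigma=\infty$, the optimal states tend to $0$ in $L^2$ almost surely.*

*(iii) If $\sigma=\infty$ or $g=0$, then almost surely $\liminf\ell_h'(\lambda_h)\ge\ell_0$.*

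*Proof.* Conditionally on the training noise, $\lambda_h$ is a deterministic sequence for the test problem. If $b<\infty$, Lemma 4.2 gives $\liminf J_h'(\lambda_h)\ge\min F+\delta$, while $J_h(\lambda_h)\to\min F$. The penalties in $J_h$ and $J_h'$ coincide, so (i) follows.

Under the same conditioning, the law of large numbers verifies the hypotheses of Lemma 4.3 for the test noise. In the cases listed in (iii), the test states therefore have no weak cluster point other than $0$. Weak lower semicontinuity of the norm proves (iii).

Now let $b=\infty$. Then $Q_h(a_h)\le2\ell_0/b_h\to0$.

*Step 1: slowly varying sequences.* Let $B_N$ denote averaging over pixel blocks of side $N$, with smaller blocks allowed at the boundary. Call a uniformly bounded sequence $v_h$ *slow* if $\|v_h-B_Nv_h\|\to0$ for each fixed $N$.

By the discrete Poincaré inequality on each block, $a_h\wedge M$ is slow. So are uniformly bounded sequences that are precompact in $L^2$, and Lipschitz functions of finitely many slow sequences.

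Let $\pi_h$ be $\xi_h^k$ or $(\xi_h^k)^2-1$. The law of large numbers gives $\limsup\|B_N\pi_h\|^2\le2N^{-d}$, and
$$|(v_h,\pi_h)|\le\|v_h-B_Nv_h\|\,\|\pi_h\|+\|v_h\|\,\|B_N\pi_h\| .$$
Thus $(v_h,\pi_h)\to0$ for every slow sequence. Multiplying $v_h$ by bounded test functions, we also get $v_h\pi_h\rightharpoonup0$.

*Step 2: fixed variance.* Here $\lambda_h$ and $\theta_h$ are slow. So is $\bar u_h$, by (4.3) and the compactness of $K$. Lemma 4.3(i) and Step 1 yield
$$2m\,\ell_h(\lambda_h)=\|\bar u_h-u_T\|^2+\sigma^2\|\theta_h\|^2+o(1).$$
The same argument applies to the test noise and gives the same right-hand side.

*Step 3: strong noise.* By Step 1 and Lemma 4.3(ii), $u_h\rightharpoonup0$. The inequality $\ell_h(\lambda_h)\le\ell_h(0)$ reads $\|u_h\|^2\le2(u_h,u_T)$, so $u_h\to0$ strongly. By (2.4) and (2.5), $a_h\to0$ in measure. To control the test loss we must upgrade this to convergence in $L^2$.

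Insert $\tilde a=a_h-ta_h^3$, with $t>0$ small, into (4.1). We use $(s-s')(s^3-s'^3)\ge\frac34(s^2-s'^2)^2$, the bound on $p$, and $b_h\ge1$. For $\phi=a_h^2$ this gives
$$\int|z|^2\phi^2+h^dD_n(\phi)\le C\int|z|\phi^{3/2}.$$
By Young's inequality,
$$\int|z|^2\phi^2+h^dD_n(\phi)\le C\int\phi. \tag{4.4}$$

Call a pixel *good* if $|\xi_i|\ge2$. For small $h$ we have $|z|\ge1$ on good pixels, and by the Borel–Cantelli lemma every row parallel to the first axis contains one. Cut each row immediately after each of its good pixels except the last. Let $l\in X_h$ be the number of pixels in the segment containing a given point. If $l_i\ge j$, then some $j$ consecutive pixels containing $T_i$ include at most one good pixel. The probability of this event decays exponentially in $j$, so $\mathbb E\|l\|_4^4\le C$.

On a segment with good pixel $i_*$,
$$\max\phi^2\le2\phi_{i_*}^2+2l\sum(\phi_i-\phi_j)^2,$$
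where the sum runs over the edges of the segment. We divide by $l$, add over all segments and use (4.4). This gives
$$\|\phi/l\|^2\le C\int\phi\le C\|\phi/l\|\,\|l\|,$$
so $\|\phi/l\|\le C\|l\|$. For every $t>0$, Hölder's inequality now yields
$$\|a_h\|^2\le t^2+C\|l\|_4^2\,|\{a_h>t\}|^{1/4}.$$
Hence $\|a_h\|\to0$ in probability.

By (2.2), the test state satisfies $\|u_h'\|\le c_0^{-1}\|a_h(\xi_h'+\tau_h\Pi_hg)\|$. Given the training noise, the right-hand side has second moment at most $C\|a_h\|^2$. Thus $u_h'\to0$ in probability, and both losses tend to $\ell_0$. ∎

## 5. The strong noise case

In this section $\sigma=\infty$ and $b<\infty$. We also assume $\eta^1=\dots=\eta^m$ and regard $\eta$ as a scalar function. This is automatic for one training pair. By Lemma 2.1, it holds for the nonlocal means kernel with any number of pairs.

### 5.1. The limit problem and its stationary points

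For $t\ge0$ let
$$G(t)=\sup_M\lim_{N\to\infty}N^{-d}\,\mathbb E\max_{0\le a_i\le M}\Big\{\sum_{i\in Z_N}\big(2a_i\xi_i^1-a_i^2|\xi_i|^2\big)-tD_N(a)\Big\}, \tag{5.1}$$
and set $\kappa(t)=1/G(t)-1$. These functions depend only on $d$ and $m$. Inside integrals and operators, $G$ and $\kappa$ are evaluated at $t=mb\,\eta(x)^2$.

**Proposition 5.1.** *The function $\kappa$ is finite and nondecreasing, and $\kappa(0)=2m-1$. Moreover, $H=G|p|^2$ and*
$$F(u)=\frac1{2m}\Big(\|u-u_T\|^2+\int_\Omega\kappa\,|u-Pu|^2\,dx\Big).$$
*The unique minimizer of $F$ is $u_*=(I+A^*\kappa A)^{-1}u_T$.*

*Proof.* The function $G$ is nonincreasing. It is positive, as we see by taking $a_i=s\mathbf 1\{\xi_i^1>0\}$ with $s$ small. For $t=0$ the sites decouple, and symmetry gives
$$G(0)=\mathbb E\big[(\xi_0^1)_+^2/|\xi_0|^2\big]=\frac1{2m}.$$

Since $\tau=0$, the cell problem has $R=a\xi/\eta$. For $p\ne0$, substitute $a=\eta|p|a'$ and rotate the Gaussian vectors so that $p/|p|$ becomes the first unit vector. This gives $H=G|p|^2$, and hence $V=\kappa|q|^2$. The formula for $u_*$ solves the Euler–Lagrange equation of the strictly convex functional $F$. ∎

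The discrete problems need not be convex, and numerical methods can only be expected to find stationary points. In the limit this makes no difference.

**Theorem 5.2.** *Almost surely, every sequence of stationary weights $\lambda_h$ with bounded training loss satisfies*
$$u_h\rightharpoonup u_*,\qquad J_h(\lambda_h)\to\min F,\qquad\|\lambda_h\|\to0 .$$
*In particular, this holds for minimizers. For the kernel (2.1), the limit $u_*$ does not depend on $g$.*

*Proof.* We use the notation of Lemma 4.1 with a subscript $h$. It suffices to prove the claims along any subsequence for which $u_h\rightharpoonup u$ and $\psi_h\rightharpoonup\psi$. Put $y=g-Pu$, so that $r_h=R_h(a_h,y)+o(1)$ in $L^2$.

By Lemma 2.2, $\lambda_h=\tau_ha_h\to0$ in measure, and hence in $L^2$. Passing to the limit in the adjoint equation gives
$$L\psi=u_T-u,\qquad p_h\to p=u_T-Pu+K\psi=Au+\eta\psi\quad\text{in }L^2. \tag{5.2}$$

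We first exclude concentration. Take $\tilde a=a_h\wedge M$ in (4.1). Since $Q_h(a_h,(a_h-M)_+)\ge0$, we obtain
$$\int_{\{a_h>M\}}\Big(1-\frac M{a_h}\Big)(r_h-p_h)\cdot(\vartheta_hr_h)\,dx\le0 .$$
The components of $\vartheta_h$ lie in $[\eta_0/(\eta_1+\Lambda),1]$, and $p_h$ is uniformly bounded. It follows that
$$\int_{\{a_h>2M\}}|r_h|^2\,dx\le C|\{a_h>M\}|^{1/2}.$$
On $\{a_h\le2M\}$ we have $\vartheta_h\to1$ uniformly. By Lemma 2.2, we conclude that $\vartheta_hr_h-r_h\to0$ in $L^2$.

Next fix $M<\infty$, let $\tilde a_h$ attain $S_h^M(y,p)$, and put $\tilde r_h=R_h(\tilde a_h,y)$. Since $z_h$ is bounded in $L^4$ and $\lambda_h\to0$ in measure,
$$\frac{\vartheta_hz_h\tilde a_h}{\eta_h+\lambda_h}-\tilde r_h\to0\quad\text{in }L^2 .$$
Thus (4.1) becomes
$$(r_h-p,\tilde r_h-r_h)+mb_hQ_h(a_h,\tilde a_h-a_h)\ge-o(1).$$
By the convexity of $\|\cdot\|^2$ and of $Q_h$, this implies
$$E_h(a_h,y)\le2(p,r_h)-S_h^M(y,p)+o(1).$$
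We let $h\to0$ and then $M\to\infty$. Lemma 3.2 and Proposition 3.3(i) give
$$\int\frac{|Au|^2}{G}\le\liminf E_h(a_h,y)\le\limsup E_h(a_h,y)\le2(p,Au)-\int G|p|^2 .$$
The first term minus the last equals $\int|Au-Gp|^2/G\ge0$. Equality therefore holds throughout, and $p=(1+\kappa)Au$. In particular, $J_h(\lambda_h)\to F(u)$ by Lemma 2.3.

Finally, (5.2) gives $\eta\psi=\kappa Au$. Since $A^*=L\eta^{-1}$, we get $A^*\kappa Au=L\psi=u_T-u$. This means $u=u_*$. ∎

### 5.2. The coefficient in dimension two

The logarithm in the next theorem reflects the fact that planar white noise just fails to belong to $H^{-1}$; see [15] for this regularity threshold.

**Theorem 5.3.** *Let $d=2$. For every $m$,*
$$\kappa(t)=(1+o(1))\,\frac{4\pi t}{\log t}\qquad\text{as }t\to\infty .$$

*Proof.* We show that $G(t)\sim\log t/(4\pi t)$. Let $\omega(\zeta)=4-2\cos\zeta_1-2\cos\zeta_2$, and let $\langle\cdot\rangle$ be the mean over $[-\pi,\pi]^2$. On this square $\omega\ge4|\zeta|^2/\pi^2$ and $\omega=|\zeta|^2+O(|\zeta|^4)$. Polar coordinates give
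$$e_t:=\big\langle(1+t\omega)^{-1}\big\rangle\sim\frac{\log t}{4\pi t},\qquad\big\langle(1+t\omega)^{-2}\big\rangle\le\frac Ct .$$

*Lower bound.* Let $X=(1-t\Delta)^{-1}\xi^1$, where $\Delta$ is the lattice Laplacian on $\mathbb Z^2$. This stationary Gaussian field satisfies
$$\mathbb E[X_0\xi_0^1]=e_t,\qquad\mathbb EX_0^2\le\frac Ct,\qquad\frac{t}{N^2}\,\mathbb ED_N(X)\le\Big\langle\frac{t\omega}{(1+t\omega)^2}\Big\rangle\le e_t .$$
Put $s=t^{-1/2}(\log t)^{1/4}$ and test (5.1) with
$$a_i=s+\max(-s,\min(X_i,s))\in[0,2s].$$
Gaussian integration by parts and Chebyshev's inequality give
$$\mathbb E[a_0\xi_0^1]=e_t\,\mathbb P(|X_0|<s)=(1-o(1))e_t .$$
Moreover, $\mathbb E[a_0^2|\xi_0|^2]\le4ms^2=o(e_t)$ and $D_N(a)\le D_N(X)$. Hence $G(t)\ge(1-o(1))e_t$.

*Upper bound.* Take $N=\lfloor\sqrt t\rfloor$ and $\nu\in(0,1)$. By the tiling inequality (3.1), $G(t)$ is at most $N^{-2}$ times the expected unconstrained maximum of the expression in braces in (5.1).

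Write $a=\bar a+\tilde a$, where $\bar a$ is the mean over $Z_N$. The eigenvalues of $D_N$ are $\omega(\pi k/N)$, $k\in Z_N$. The smallest nonzero one is at least $4/N^2$, so $\sum\tilde a_i^2\le tD_N(a)$. Let $\chi_i=\mathbf 1\{|\xi_i|\ge1\}$ and $\alpha=\mathbb E\chi_0$. From $\bar a^2/2\le a_i^2+\tilde a_i^2$ we get
$$\frac\nu2\,\bar a^2\sum\chi_i\le\sum a_i^2|\xi_i|^2+\nu tD_N(a).$$
The expression in braces is therefore at most
$$\Big[2\sum\tilde a_i\xi_i^1-(1-\nu)tD_N(\tilde a)\Big]+\Big[2\bar a\sum\xi_i^1-\frac\nu2\,\bar a^2\sum\chi_i\Big].$$

The expected maximum of the first bracket is $\frac{1}{(1-\nu)t}\sum_{k\ne0}\omega(\pi k/N)^{-1}$. Since $1/\omega(\zeta)-1/|\zeta|^2$ is bounded,
$$N^{-2}\sum_{k\in Z_N\setminus\{0\}}\frac1{\omega(\pi k/N)}=\sum_{k\in Z_N\setminus\{0\}}\frac1{\pi^2|k|^2}+O(1)=\frac{\log N}{2\pi}+O(1).$$

On the event $\sum\chi_i\ge\alpha N^2/2$, the second bracket is at most $4(\sum\xi_i^1)^2/(\nu\alpha N^2)$, which has mean $4/(\nu\alpha)$. The complementary event has probability at most $e^{-\alpha^2N^2/2}$. There we use that the expression in braces never exceeds $N^2$. Altogether,
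$$G(t)\le\frac{\log t+O(1)}{4\pi(1-\nu)t}+\frac4{\nu\alpha N^2}+e^{-\alpha^2N^2/2}.$$
We let $t\to\infty$ and then $\nu\to0$. ∎

### 5.3. The white noise case

The pixel averages of white noise of amplitude $\varsigma$ have standard deviation $\sigma_h=\varsigma h^{-d/2}$. For a fixed penalty parameter $\beta$, this gives $b_h=\beta\varsigma^{-2}h^{d-2}$.

**Corollary 5.4.** *Consider white noise, the kernel (2.1), a fixed $\beta>0$ and minimizers $\lambda_h$. Almost surely, the following holds.*

*(i) If $d=1$, the training reconstructions tend to $0$ in $L^2$.*

*(ii) If $d=2$, they converge weakly to $(I+A^*\kappa A)^{-1}u_T$, with $\kappa=\kappa(m\beta\eta^2/\varsigma^2)<\infty$.*

*(iii) If $d\ge3$, they converge weakly to $\big(I+(2m-1)A^*A\big)^{-1}u_T$, for every $\beta$.*

*For $d\ge2$ we also have*
$$\limsup\ell_h(\lambda_h)<\ell_0\le\liminf\ell_h'(\lambda_h).$$

*Proof.* The three cases correspond to $b=\infty$, $b=\beta/\varsigma^2$ and $b=0$. We apply Theorems 3.4, 4.4 and 5.2, together with Proposition 5.1. ∎

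**Remark 5.5.** For planar images, one learned weight thus stores a filtered copy of each of the $m$ training images. It returns that copy, as a weak limit, when it is given the corresponding training noise. By Corollary 3.5, the copies are arbitrarily accurate for small interaction radii. On the same images with fresh noise, the weight does asymptotically no better than the zero image.
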